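# Weak Coupling Destroys the ℓ1 Bias of Diagonal Linear Networks under Infinitesimal Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2026) showed that the $\ell_1$-type implicit bias of two-layer diagonal linear networks persists when each neuron is replaced by a general analytic function of its own parameters. We show that it does not persist when the neurons interact, however weakly. We consider analytic perturbations of arbitrarily small size and arbitrarily high order that preserve the sign symmetries and the inactive-neuron subspaces. For almost every such perturbation, gradient flow from infinitesimal initialization follows one and the same greedy algorithm. This algorithm accumulates absolute correlations instead of signed ones and never removes a feature. For an explicit rational perturbation, the learned predictor minimizes no norm, even up to a constant factor. On Gaussian data, exact recovery of an $r$-sparse vector requires $\Omega(r^2/\log^2 r)$ samples in the worst case, compared with $O(r\log n)$ without coupling. This lower bound is tight up to logarithmic factors.

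## 1 Introduction

An overparameterized model has many interpolating solutions, and the training algorithm decides which one is returned. Diagonal linear networks are the standard setting in which this choice can be computed. For the model $\sum_i a_ib_ix_i$, gradient flow from infinitesimal initialization selects the interpolator of least $\ell_1$ norm (Woodworth et al., 2020). It gets there through a sequence of saddles described by a finite algorithm (Pesme and Flammarion, 2023).

Zhao et al. (2026) showed that the form of the neuron hardly matters. They replace $a_ib_i$ by an analytic function $k_i(\theta_i)$. Under mild conditions, the bias is a modified $\ell_1$ norm that depends only on the Hessians at the origin, so higher-order terms have no effect. They explain this by structural invariant manifolds (SIMs) and suggest extending the method to more complex models.

Their higher-order terms act within single neurons. The smallest step toward more complex models is to let these terms involve other neurons. In this paper, we prove that the theorem fails at this step, and we determine what replaces it.

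### 1.1 Contributions

**Training Trajectory:** For almost every small analytic coupling, the trajectory follows Algorithm 1 (Theorem 4.4). The algorithm does not depend on the coupling, and it differs from the algorithm for the uncoupled network. Thus the limits of vanishing coupling and vanishing initialization do not commute.

**Implicit Bias:** We give an explicit model with three neurons whose limit has arbitrarily large norm on problems that admit a fixed 1-sparse interpolator. Its limit is not even determined by the set of interpolators (Theorem 4.5).

**Sample Complexity:** Coupling raises the worst-case number of Gaussian samples needed for exact recovery from nearly linear to nearly quadratic in the sparsity (Theorem 4.6 and Corollary 4.7).

## 2 Related Works

**Diagonal Linear Network:** Quantitative forms of the $\ell_1$ bias are given by Chou et al. (2023) and Matt and Stöger (2025). The limiting trajectory is studied by Berthier (2023), Pesme and Flammarion (2023), Zhao et al. (2026) and Declèves et al. (2026). Large step sizes are known to change the bias (Even et al., 2023; Sanyal et al., 2026). All of these works use separable models. Li et al. (2022) relate mirror flow to commuting parametrizations. The loss of an exact mirror flow does not by itself exclude an approximate $\ell_1$ bias. Our results do.

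**Greedy Dynamics:** Li et al. (2021) connect matrix factorization to a greedy low-rank algorithm. Razin and Cohen (2020) and Vardi and Shamir (2021) give other models whose bias is not described by a norm or a regularizer. The closest dynamical picture is the alternating gradient flow of Kunin et al. (2025), in which dormant neurons accumulate utility. For diagonal networks it reduces to the signed algorithm of Pesme and Flammarion. Algorithm 1 can be read as the version in which dormant neurons realign instantly at every saddle. The closest algorithm we know is the greedy inverse scale space method of Moeller and Zhang (2016). It also drops sign constraints, but it keeps signed correlations, and it returns the 1-sparse solution in the example of Theorem 4.5.

**Techniques:** That generic perturbations break nontransverse saddle connections goes back to Smale (1961). We use the adjoint integral of Melnikov (1963) and a notion of "almost every" in the spirit of Hunt et al. (1992). The recovery bounds use sample compression (Littlestone and Warmuth, 1986) and the exact recovery condition of Tropp (2004).

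## 3 Preliminary

**Model and Training:** The parameter is $\theta=(\theta_1,\dots,\theta_n)$, with neurons $\theta_i=(a_i,b_i)\in\mathbb R^2$. The model is linear in its input, with coefficient vector $k(\theta)\in\mathbb R^n$. Given $X\in\mathbb R^{m\times n}$ with columns $x_i$, and $y\in\mathbb R^m$, put
$$L(\theta)=\tfrac12\|Xk(\theta)-y\|^2,\qquad u(\theta)=X^\top(y-Xk(\theta)).$$
Let $\theta^s(t)$ solve $\dot\theta=-\nabla L(\theta)$ with $\theta^s(0)=s\theta^*$. We always assume $|a_i^*|\ne|b_i^*|$ for all $i$, which is the condition of Zhao et al. When it exists, the *learned predictor* is
$$\hat k=\lim_{s\to0}\lim_{t\to\infty}k(\theta^s(t)).$$

**$\ell_1$ Implicit Bias:** If $k_i=a_ib_i$ and the problem $\min\{\|k\|_1:Xk=y\}$ has a unique solution, then $\hat k$ is that solution (Chou et al., 2023, Theorem 1.1).

**Notation:** For a set $B$ of linearly independent columns, $k^B$ is the least-squares solution supported on $B$, and $u^B=X^\top(y-Xk^B)$. The *support* of $\theta$ is $\{i:\theta_i\neq0\}$. The subspace of parameters supported in $B$ is $E_B$. A function is *even* if it is invariant under each map $\theta_i\mapsto-\theta_i$. We write $H=\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

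## 4 Main Results

**Definition 4.1 (Weakly Coupled Network).** A *coupling* is an even real-analytic map $g:\mathbb R^{2n}\to\mathbb R^n$ such that $g_i=0$ whenever $\theta_i=0$, and $g=O(\|\theta\|^4)$ at the origin. Its *size* is $\sum_i\sup_\theta\|\nabla^2g_i(\theta)\|_{\rm op}$. The corresponding network is
$$k_i(\theta)=a_ib_i+g_i(\theta).$$

If the size is at most $1/2$ and each $g_i$ depends only on $\theta_i$, the network satisfies Definition 4.1 of Zhao et al. Their theorem then gives the ordinary $\ell_1$ bias.

**Definition 4.2 (Random Coupling).** Fix any order $D\ge4$. Enumerate as $h_1,h_2,\dots$ the maps $e^{-\|\theta\|^2}Q(\theta)\,\mathbf e_i$, where $i\in[n]$ and $Q$ is an even monomial of degree at least $D$ that involves $\theta_i$. A *random coupling of size at most $\varepsilon$* is
$$g=g_0+\sum_\nu\xi_\nu c_\nu h_\nu,\qquad \xi_\nu\ \text{independent and uniform on }[-1,1].$$
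Here $g_0$ is any coupling, for example $0$. The $c_\nu>0$ are any constants such that $\sum c_\nu\|h_\nu\|$ converges locally uniformly on $\mathbb C^{2n}$ and $\mathrm{size}(g_0)+\sum c_\nu\,\mathrm{size}(h_\nu)\le\varepsilon$.

**Summary of Main Results:** Theorem 4.4 reduces the dynamics to Algorithm 1. Theorems 4.5 and 4.6 measure how far the outcome is from $\ell_1$ minimization.

### 4.1 The Algorithm

> **Algorithm 1.** Start with $A=\emptyset$ and gaps $d_i=1$ for $i\in[n]$. While $Xk^A\ne y$:
>
> 1. Set $u\leftarrow u^A$.
> 2. Let $j\notin A$ minimize $d_j/|u_j|$, and let $\delta$ be the minimum.
> 3. Set $d_i\leftarrow d_i-\delta|u_i|$ for all $i$.
> 4. Set $A\leftarrow A\cup\{j\}$.
>
> Return $k^A$.

Write $j_1,\dots,j_P$ for the selected indices and $k^{(p)}=k^{\{j_1,\dots,j_p\}}$. The algorithm of Zhao et al. accumulates $u_i$ and refits under sign constraints. Algorithm 1 accumulates $|u_i|$ and refits without them.

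**Assumption 4.3.**

1. We have $n\ge m$ and $y\neq0$, and any $m$ columns of $X$ are linearly independent.
2. If $|B|<m$ and $Xk^B\neq y$, then $u_i^B\ne0$ for all $i\notin B$.
3. The minimizer in step 2 is always unique.

Under this assumption $P\le m$. We call $\varepsilon_0\in(0,1/2]$ a *margin* of the data if the selected indices stay unique and unchanged when, from the second iteration on, each $|u_i|$ is multiplied by an arbitrary factor in $[1-\varepsilon_0,1+\varepsilon_0]$. A margin exists by continuity.

### 4.2 Dynamics of Weakly Coupled Networks

**Theorem 4.4 (Generic Dynamics).** Let the data satisfy Assumption 4.3 with margin $\varepsilon_0$, and let $g$ be a random coupling of size at most $\varepsilon_0$. Almost surely, the following hold for every $\theta^*$:

- For each $p=0,\dots,P$, there are times $t_p^s$ such that $k(\theta^s(t_p^s))\to k^{(p)}$ as $s\to0$.
- The learned predictor exists and equals $k^{(P)}$.

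*Proof.* Combine Propositions 6.3 and 6.4. ∎

### 4.3 Implicit Bias and Sample Complexity

**Theorem 4.5 (An Explicit Example).** Let $n=3$, $0<\varepsilon\le1/100$ and $0<\eta<1/8$. Consider
$$k_i(\theta)=a_ib_i+\varepsilon\,\frac{\|\theta\|^2}{1+\|\theta\|^2}\,(a_i^2-b_i^2),\qquad X=\begin{pmatrix}1&1-\eta&1/2\\1&1+\eta&0\end{pmatrix},\qquad y=\begin{pmatrix}1\\0\end{pmatrix}.$$
The unique interpolator of least $\ell_1$ norm is $(0,0,2)$, but
$$\hat k=\Big(\frac{1+\eta}{2\eta},\,-\frac1{2\eta},\,0\Big).$$
If $3/4$ of the second equation of $Xk=y$ is subtracted from the first, the learned predictor becomes $(0,0,2)$.

*Proof.* See Appendix A.3. ∎

The model does not depend on $\eta$. Letting $\eta\to0$ shows that it minimizes no norm, and no modified $\ell_1$ norm, within any constant factor. The two data sets have the same interpolators. Hence no function of $k$ has the learned predictor as its unique constrained minimizer on both.

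**Theorem 4.6 (Sample Complexity).** Let $X$ have independent standard Gaussian entries, and let $y=X\beta$.

1. Suppose $m\to\infty$ and $n/m\to\infty$, and put $r=\lceil3\sqrt m\log m\rceil$. There is a deterministic $r$-sparse $\beta$ such that, with probability tending to one, Assumption 4.3 holds and the output of Algorithm 1 misses an index in the support of $\beta$.
2. Fix a set $S$ of size $r$, and suppose $m>4(r+2\sqrt{r\log n})^2$. With probability at least $1-2/n$, Algorithm 1 returns $\beta$ for every $\beta$ supported in $S$, however ties are broken.

*Proof.* See Appendix A.4. ∎

**Corollary 4.7.** Take $n=m^2$, and take $\beta$ from Theorem 4.6(1), so that $m\asymp r^2/\log^2r$. The uncoupled network learns $\beta$ with probability $1-o(1)$. There is $\varepsilon_m>0$ such that, for almost every random coupling of size at most $\varepsilon_m$, the coupled network learns a vector other than $\beta$ with probability $1-o(1)$ over $X$.

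*Proof.* Minimization of the $\ell_1$ norm recovers a fixed $r$-sparse vector with probability $1-o(1)$ once $m\ge Cr\log n$ (Chandrasekaran et al., 2012). For the second claim, choose $\varepsilon_m$ to be a margin with probability $1-o(1)$. Then apply Theorems 4.4 and 4.6 and Fubini's theorem. Measurability is checked in Appendix A.2. ∎

## 5 Intuition of the Dynamics

This section is informal and is not used in the proofs.

**Without Coupling:** The combinations $a_i\pm b_i$ are proportional to $\exp(\pm\int u_i)$. A plateau lasts for a time of order $\log(1/s)$, so afterwards one combination is smaller than the other by a power of $s$. If $u_i$ then changes sign, the neuron must undo its progress before it grows again. This cancellation produces the dual variable of $\ell_1$ minimization.

**With Coupling:** During a learning phase, the active neurons turn the eigendirections of the other neurons by an angle of order $\varepsilon$. The small combination receives a share of order $\varepsilon$ of the large one. A change of sign now costs time $\log(1/\varepsilon)$, which is negligible compared with $\log(1/s)$. Progress is never undone.

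**The Quadratic Sample Size:** While one true feature is being selected, each irrelevant feature advances by about $m^{-1/2}$, with a random sign. After $r$ selections the signed total is about $\sqrt{r/m}$, but the absolute total is about $r/\sqrt m$. Irrelevant features therefore catch up when $r$ is roughly $\sqrt m$.

## 6 Mechanism Behind the Dynamics

Zhao et al. use two kinds of SIM: the subspaces $E_B$, and products of curves, one for each neuron. A coupling keeps the first kind.

### 6.1 What the Coupling Preserves

**Lemma 6.1.** Let $g$ have size $\varepsilon\le1/2$, and let Assumption 4.3(1) hold.

1. We have $\dot\theta_i=M_i(\theta)\theta_i$ with $M_i$ symmetric and analytic. Where $\theta_i=0$, $M_i=\sum_lu_l\nabla^2_{\theta_i}k_l$. In particular, each $E_B$ is invariant.
2. We have $|k_i|\le\|\theta_i\|^2$, and $\|\nabla L\|$ is between $\frac12$ and $\frac32$ times $(\sum_iu_i^2\|\theta_i\|^2)^{1/2}$.
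3. At a critical point with support $B$, where $|B|\le m$, we have $k=k^B$. Moreover, $\|M_i-u_i^BH\|\le\varepsilon|u_i^B|$ for $i\notin B$.
4. Every trajectory in $E_B$ with $|B|\le m$ converges to a critical point.

*Proof.* (1) By evenness, $\nabla_{\theta_i}k_l$ and $\nabla_{\theta_i}L$ vanish where $\theta_i=0$. Let $M_i$ be minus the average of $\nabla_{\theta_i}^2L$ along the segment from $0$ to $\theta_i$, with the other neurons fixed.

(2) Let $\varepsilon_i=\sup\|\nabla^2g_i\|$. Both $g_i$ and $\nabla g_i$ vanish on $\{\theta_i=0\}$. Hence $|g_i|\le\varepsilon_i\|\theta_i\|^2/2$ and $\|\nabla g_i\|\le\varepsilon_i\|\theta_i\|$. Now $-\nabla L=(u_iH\theta_i)_i+\sum_iu_i\nabla g_i$, and the last sum has norm at most $\varepsilon\max_i|u_i|\|\theta_i\|$.

(3) By (2), $u_l=0$ for $l\in B$, so $k=k^B$. For $l\notin B\cup\{i\}$ we have $\nabla^2_{\theta_i}k_l=0$, because $k_l$ vanishes on $\{\theta_l=0\}$. Only the term $l=i$ remains in (1).

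(4) Solutions exist for all positive times, since $\int\|\dot\theta\|^2dt\le L(\theta(0))$. Let $L$ decrease to $L_\infty$. For a sign vector $\sigma\in\{\pm1\}^B$, the polynomial $f_\sigma(w)=\frac12\|\sum_{i\in B}\sigma_iw_i^2x_i-y\|^2$ is proper. The Łojasiewicz inequality and compactness give $c>0$ and $q<1$ with $\|\nabla f_\sigma\|\ge c|f_\sigma-L_\infty|^q$ whenever $f_\sigma$ is close to $L_\infty$.

Choose $\sigma,w$ with $\sigma_iw_i^2=k_i(\theta)$. By (2),
$$\|\nabla f_\sigma(w)\|^2=4\sum_iu_i^2|k_i|\le16\|\nabla L(\theta)\|^2.$$
So $\|\nabla L\|\ge\frac c4(L-L_\infty)^q$ at large times, and the trajectory has finite length. ∎

### 6.2 What the Coupling Breaks

Let Assumption 4.3 hold from now on. An inactive neuron is infinitesimal, but its direction matters. Let $\phi_i\in\mathbb R/\pi\mathbb Z$ be the angle of $\theta_i$, and put $\omega_i=(\cos\phi_i,\sin\phi_i)$ and $\omega_i^\perp=(-\sin\phi_i,\cos\phi_i)$. The *extended system* on a set $A'$ has state $z=(\theta,(\phi_i)_{i\notin A'})$, with $\theta\in E_{A'}$, and equations
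$$\dot\theta=-\nabla L(\theta),\qquad\dot\phi_i=\langle\omega_i^\perp,M_i(\theta)\omega_i\rangle.\tag{1}$$
If $M_i$ has eigenvalues $\lambda>\lambda'$ and top eigendirection $\bar\phi$, the second equation reads
$$\dot\phi_i=-\tfrac12(\lambda-\lambda')\sin2(\phi_i-\bar\phi).\tag{2}$$
Thus the top direction attracts and the bottom direction repels.

A *saddle* is a critical point $\bar\theta$ with positive loss whose support $A$ satisfies $|A|<m$. By Lemma 6.1(3) and Assumption 4.3(2), each $M_i(\bar\theta)$ with $i\notin A$ has one negative eigenvalue and one positive eigenvalue $\lambda_i$, and
$$(1-\varepsilon)|u_i^A|\le\lambda_i\le(1+\varepsilon)|u_i^A|.\tag{3}$$
Let $\bar\phi_i$ be its top direction.

Fix $j\notin A$ and put $A'=A\cup\{j\}$. Then $z_-=(\bar\theta,(\bar\phi_i)_{i\notin A'})$ is an equilibrium of (1), with a block triangular Jacobian. The block for $\theta_A$ is negative semidefinite, because $\bar\theta$ minimizes $L$ on $E_A$. The block for $\theta_j$ is $M_j$, and the entries for the angles are negative. So $\lambda_j$ is the only unstable eigenvalue.

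By the unstable manifold theorem, exactly two nonconstant orbits tend exponentially to $z_-$ as $t\to-\infty$. They differ by the sign of $\theta_j$. The *exit orbit* is the one with $a_j>0$ at early times, with time normalized by $e^{-\lambda_jt}\|\theta_j(t)\|\to1$ as $t\to-\infty$.

By Lemma 6.1(4), its $\theta$-component converges to a critical point $\theta_+$. If $L(\theta_+)>0$, each angle obeys the limiting equation (2) up to an error $o(1)$. It therefore converges to the top or the bottom direction of $M_i(\theta_+)$.

**Definition 6.2 (Regular Coupling).** An exit orbit is *regular* in either of two cases:

- $L(\theta_+)=0$;
- $\theta_+$ is a saddle with support $A'$, and every angle converges to its top direction.

Starting from $\theta^{(0)}=0$, let $\theta^{(p+1)}$ be the endpoint of the exit orbit from $\theta^{(p)}$ with $j=j_{p+1}$, for as long as the orbits are regular. The coupling is *regular* for the data if all $P$ orbits are regular. In that case $k(\theta^{(p)})=k^{(p)}$ for all $p$.

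**Proposition 6.3.** The conclusions of Theorem 4.4 hold for every regular coupling of size at most $\varepsilon_0$.

**Proposition 6.4.** A random coupling of size at most $1/2$ is almost surely regular.

The proofs are in Appendices A.1 and A.2. For $g=0$, the lines $a_i=\pm b_i$ are invariant. So if $u_i$ changes sign between two saddles, the old top direction is carried exactly onto the new bottom direction. The signed algorithm of Zhao et al. depends on these connections, and Proposition 6.4 shows that they are exceptional.

## 7 Limitations and Discussion

**Order of Limits:** We send $s\to0$ with the coupling fixed and give no rate. If $s$ is fixed and the coupling tends to zero, the uncoupled dynamics is recovered.

**Worst-Case Signals:** The vector in Theorem 4.6(1) has widely separated coefficients. The lower bound concerns exact recovery and support recovery, and it does not imply a large Euclidean error. Theorem 4.5 gives a large error on a specially chosen design.

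**Structured Couplings:** Theorem 4.4 leaves room for exceptional couplings, such as those with further symmetries. It shows that any extension of the $\ell_1$ theorem must use such exact structure. Analyticity, the Taylor expansion at the origin to any finite order, and the subspaces $E_B$ do not suffice.

## 8 Conclusion

The $\ell_1$ bias of diagonal linear networks is unaffected by higher-order terms within neurons and is destroyed by almost every small coupling between them. The dynamics then follows a single greedy algorithm, which has no norm bias and has nearly quadratic worst-case sample complexity.

## A Proof of Theorems

We use four classical facts.

- **(F1)** Near any point $w_0$, an analytic $f$ satisfies $\|\nabla f\|\ge c|f-f(w_0)|^q$ for some $c>0$ and $q<1$. Consequently, gradient trajectories that start near a minimizer $w_0$ converge, and their length tends to zero as the starting point tends to $w_0$ (Łojasiewicz, 1965).
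- **(F2)** The solutions of a smooth system that tend exponentially to an equilibrium as $t\to-\infty$ form a smooth manifold tangent to the unstable subspace. The equilibrium need not be hyperbolic (Kelley, 1967; Shub, 1987).
- **(F3)** For every $c>0$, an equilibrium has a neighborhood such that any two solutions staying in it for $t\ge T$ satisfy $\|z(t)-z'(t)\|\le Ce^{c(t-T)}\|z(T)-z'(T)\|$. Indeed, both lie on a local center-stable manifold (same references), where Grönwall's inequality applies.
- **(F4)** Suppose $J(t)$ converges as $t\to\infty$ to a matrix with an eigenvalue of real part less than $-c$. Then $\dot\zeta=J(t)\zeta$ has a nonzero solution that is $O(e^{-ct})$ (roughness of exponential dichotomies; Coppel, 1978).

### A.1 Proof of Proposition 6.3

We first describe the passage near one saddle.

**Lemma A.1.** Let $\bar\theta$ be a saddle with support $A$. Along a sequence $s\to0$, consider solutions with $\theta^s(0)\to\bar\theta$ and, for $i\notin A$,
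$$\phi_i^s(0)\to\bar\phi_i,\qquad\|\theta_i^s(0)\|=s^{d_i+o(1)},\qquad d_i>0.$$
Suppose $\delta=\min_id_i/\lambda_i$ is attained only at $j$, and put $A'=A\cup\{j\}$. After passing to a subsequence and possibly reversing the sign of $\theta_j$, there are times $T^s$ such that, for every fixed $t$:

- $(\theta^s,(\phi_i^s)_{i\notin A'})(T^s+t)$ converges to the exit orbit $z(t)$;
- $\|\theta_i^s(T^s+t)\|=s^{d_i-\delta\lambda_i+o(1)}$ for $i\notin A'$.

*Proof.* **Active neurons.** Let $\rho=\|\theta_{A^c}\|$ and $V(\theta_A)=L(\theta_A,0)-L(\bar\theta)$. On $E_A$ we have $V=\frac12\|X(k-k^A)\|^2$ and $u_A=-X_A^\top X(k-k^A)$. So Lemma 6.1(2) gives $c\sqrt V\le\|\nabla V\|\le C\sqrt V$ near $\bar\theta$. By evenness, $\dot\theta_A=-\nabla V+O(\rho^2)$. Hence, near $\bar\theta$ and for almost every $t$,
$$\tfrac d{dt}\sqrt V\le-c\sqrt V+C\rho^2.\tag{4}$$

Choose short arcs around the $\bar\phi_i$, and then a small ball $U$ around $\bar\theta$. By (2), while $\theta\in U$ the arcs are forward invariant, and on them $\frac d{dt}\log\|\theta_i\|\ge\lambda_i/2$. Thus $\int_0^t\rho^2\le C\rho(t)^2$. Integrating (4), and then the equation for $\theta_A$, gives
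$$\|\theta^s_A(t)-\bar\theta_A\|\le o(1)+C\rho(t)^2,\tag{5}$$
uniformly while the solution stays in $U$. Fix $\rho_0$ so small that (5) keeps the solution in $U$ until the first time $T^s$ at which $\rho=\rho_0$. This time is finite, and $T^s\to\infty$.

**Inactive neurons.** Fix $\kappa>0$. By (5) and the same argument with shorter arcs, there is $\rho_1>0$ such that, for small $s$,
$$\big|\tfrac d{dt}\log\|\theta_i\|-\lambda_i\big|\le\kappa\quad\text{while }\rho\le\rho_1.$$
The passage from $\rho_1$ to $\rho_0$ takes a time bounded independently of $s$. Since $\kappa$ is arbitrary,
$$\log\|\theta_i^s(T^s)\|=-(d_i+o(1))\log(1/s)+(\lambda_i+o(1))T^s.$$
The largest of these numbers is bounded in absolute value, so $T^s/\log(1/s)\to\delta$. This gives the stated exponents, which are positive for $i\ne j$. A bounded time shift does not change them.

**The limit.** Along a subsequence, the solutions shifted by $T^s$ converge on compact time intervals to a solution of (1) on $A'$ with $\|\theta_j(0)\|=\rho_0$. For $t\le0$ its angles stay in their arcs, and
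$$\|\theta_j(t)\|\le\rho_0e^{\lambda_jt/2},\qquad\|\theta_A(t)-\bar\theta_A\|\le C\|\theta_j(t)\|^2.$$
By (2), $\frac d{dt}|\phi_i-\bar\phi_i|\le-c|\phi_i-\bar\phi_i|+Ce^{\lambda_jt/2}$ on $(-\infty,0]$. Integrating from $-\infty$ gives $|\phi_i-\bar\phi_i|\le Ce^{\lambda_jt/2}$. So the limit tends exponentially to $z_-$. By (F2), it is the exit orbit up to sign and a time shift, which we absorb into $T^s$. ∎

*Proof of Proposition 6.3.* It suffices to prove the conclusions along a subsequence of any sequence $s\to0$. Reversing the sign of a neuron preserves solutions, angles and $k$.

We show by induction that, for each $p<P$, the hypotheses of Lemma A.1 hold at $\theta^{(p)}$ at suitable times. The numbers $d_i$ are the gaps of Algorithm 1 run with the rates $\lambda_i$ in place of $|u_i|$. These rates equal $|u_i|$ at the origin and satisfy (3) afterwards. By the definition of the margin, the index selected is $j_{p+1}$.

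For $p=0$, we have $\theta^s\to0$ on bounded time intervals. The angles converge there to solutions of (2) for the matrices $u_i^\emptyset H$. Since $|a_i^*|\ne|b_i^*|$, these solutions tend to the top directions. At times tending to infinity slowly enough, the hypotheses therefore hold with $d_i=1$.

For the inductive step, apply Lemma A.1 and evaluate at $T^s+t^s$, where $t^s\to\infty$ slowly enough. Then $\theta^s\to\theta^{(p+1)}$, and the exponents are the updated gaps. If $p+1<P$, regularity gives convergence of the angles to the new top directions.

Thus the trajectory approaches every $\theta^{(p)}$. The last one has zero loss, so (F1) gives $\hat k=k^{(P)}$. ∎

### A.2 Proof of Proposition 6.4

Each exit orbit is uniquely determined by conditions that are Borel in $(\xi,X,y)$ and in the orbit. By the Lusin–Souslin theorem, it is a Borel function of $(\xi,X,y)$ on a Borel domain.

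Assume inductively that the first $p$ exit orbits are almost surely regular. Let $z(t)$ be the next one, with $A$, $j$ and $A'$ as in Section 6.2. Let $G$ be the vector field (1).

**Step 1: Removing a null set.** Take $U$ in a countable base of the phase space and $T\in\mathbb N$. Let $Z(U,T)$ be the set of $\xi$ for which $z$ is defined and $z([T,\infty))\subset U$. By Fubini's theorem and the Lebesgue density theorem, almost every $\xi$ has the following property.

> $(*)$ If $\xi\in Z(U,T)$, then for every $\nu$ there are nonzero $\tau\to0$ such that the coefficient sequence of $g+\tau h_\nu$ lies in $Z(U,T)$.

Fix such a $\xi$, and suppose that $z$ is not regular. Then $z$ converges to an equilibrium $z_+$ of positive loss. Either some neuron $i\in A'$ vanishes at $z_+$, in which case $M_i$ has a positive eigenvalue, or some angle is at its bottom direction. In both cases $DG(z_+)$ has an eigenvalue $\mu>0$.

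Lift the angles to $\mathbb R$. Let $\mathcal N$ be a compact convex neighborhood of the closure of the orbit, and fix $K>1+\sup_{\mathcal N}\|DG\|$. By (F4) and Grönwall's inequality, the adjoint equation $\dot\zeta=-DG(z(t))^\top\zeta$ has a nonzero solution with
$$\|\zeta(t)\|\le Ce^{-3\mu t/4}\quad(t\ge0),\qquad\|\zeta(t)\|\le Ce^{(K-1)|t|}\quad(t\le0).\tag{6}$$
We will reach a contradiction by showing that $\zeta=0$.

**Step 2: Varying the coupling.** Choose $N$ with $2N\ge D$ and $(2N-1)\lambda_j\ge K$. Let $h$ be any $h_\nu$ whose monomial has degree at least $2N$ in $\theta_j$. Its derivatives up to order three vanish on $\{\theta_j=0\}$. So adding $\tau h$ to $g$ leaves the earlier exit orbits, $z_-$ and $\lambda_j$ unchanged. The new vector field is
$$G_\tau=G+\tau f_h+\tau^2\tilde f_h,\qquad\|f_h\|+\|\tilde f_h\|\le C\|\theta_j\|^{2N-1}\ \text{ on }\mathcal N,$$
where $f_h$ is linear in $h$. Along $z(t)$, this bound is $O(e^{Kt})$.

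Fix $T'$ and consider the equation
$$\Delta(t)=\int_{-\infty}^t\big[G_\tau(z+\Delta)-G(z)\big]\,dt'$$
in the norm $\sup_{t\le T'}e^{-Kt}\|\Delta(t)\|$. For small $\tau$, the right side is a contraction with factor $(K-1)/K$ on a ball of radius $O(|\tau|)$. Since $K>\lambda_j$, the fixed point gives the normalized exit orbit $z_\tau=z+\Delta$ of the perturbed system.

Dividing by $\tau$ and letting $\tau\to0$ shows that $(z_\tau(t)-z(t))/\tau\to v(t)$ for every $t$, where
$$\dot v=DG(z)v+f_h(z),\qquad\|v(t)\|\le Ce^{Kt}\quad(t\le0).$$

Next, adjoin the equation $\dot\tau=0$ and apply (F3) at $(z_+,0)$ with $c=\mu/2$. Take a small $U\ni z_+$ and a large $T$, so that $\xi\in Z(U,T)$. For the small values of $\tau$ given by $(*)$,
$$\|z_\tau(t)-z(t)\|\le Ce^{\mu(t-T)/2}\big(\|z_\tau(T)-z(T)\|+|\tau|\big)\qquad(t\ge T).$$
Hence $v(t)=O(e^{\mu t/2})$ as $t\to\infty$. By (6), $\langle\zeta,v\rangle$ tends to zero at both ends. Its derivative is $\langle\zeta,f_h\rangle$, so
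$$\int_{-\infty}^\infty\langle\zeta(t),f_h(z(t))\rangle\,dt=0.\tag{7}$$
This identity extends to finite linear combinations of such $h$.

**Step 3: A point visited once.** The norm $\|\theta_j(t)\|$ has positive derivative on some interval $(-\infty,t_1]$. On $[t_1,\infty)$ it is bounded away from zero, because the orbit has compact closure and $L\le L(\theta(t_1))<\min_{E_A}L$ there.

Take $t_0<t_1$ so negative that $\|\theta_j(t_0)\|$ is below this lower bound. We may also require that, at $t_0$, all neurons in $A'$ are nonzero and $u_i\ne0$ for all $i\notin A$. If $W$ is a small ball in $E_{A'}$ around $\theta(t_0)$, the orbit meets $W$ only at times near $t_0$. It never meets the other images of $W$ under sign reversals.

**Step 4: The angular components vanish.** Let $\chi=e^{-\|\theta\|^2}\|\theta_j\|^{2N}Q(\theta_{A'})$, with $Q$ an even polynomial. For $i\notin A'$ and a symmetric $2\times 2$ matrix $R$, take $h=\frac12\chi\,\langle\theta_i,R\theta_i\rangle\,\mathbf e_i$. On $E_{A'}$, its only effect on (1) is to add $\tau u_i\chi R$ to $M_i$. So (7) gives
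$$\int\zeta_{\phi_i}\,u_i\,\chi\,\langle\omega_i^\perp,R\omega_i\rangle\,dt=0.$$

By (6), $\int\|\zeta\|\|\theta_j\|^{2N-1}dt<\infty$. Even polynomials are $C^1$-dense among smooth even functions on compact sets. Together with Step 3, this shows that the identity holds for every smooth $\chi$ supported in $W$, after extending $\chi$ evenly.

Choose $R$ with $\langle\omega_i^\perp,R\omega_i\rangle\ne0$ at $t_0$, and let $\chi\ge0$ concentrate at $\theta(t_0)$. This gives $\zeta_{\phi_i}(t_0)=0$. The angle $\phi_i$ enters no other equation of (1), so $\zeta_{\phi_i}$ satisfies a homogeneous scalar linear equation. Therefore $\zeta_{\phi_i}\equiv0$.

**Step 5: The remaining components vanish.** Take $h=\chi\,\mathbf e_j$, with $\chi$ as at the start of Step 4. The $\theta$-component of $f_h$ is $\nabla(u_j\chi)$. By the same approximation, and because $u_j\ne0$ on $W$,
$$\int\langle\zeta_\theta,\nabla\tilde\chi\rangle\,dt=0\qquad\text{for all smooth }\tilde\chi\text{ supported in }W.$$

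The quantity $\langle\zeta_\theta,\dot\theta\rangle=\langle\zeta,\dot z\rangle$ is constant and tends to zero as $t\to\infty$. So $\zeta_\theta(t_0)$ is normal to the orbit. Hence there is a smooth function $w$ that vanishes on the orbit near $t_0$ and has gradient $\zeta_\theta(t_0)$ at $\theta(t_0)$.

Take $\tilde\chi=w\chi_0$, with $\chi_0\ge0$ concentrated at $\theta(t_0)$. Then $\int\chi_0\langle\zeta_\theta,\nabla w\rangle\,dt=0$, which forces $\|\zeta_\theta(t_0)\|^2=0$. Thus $\zeta=0$, a contradiction. ∎

### A.3 Proof of Theorem 4.5

**The algorithm.** We have $X^\top(2,-2)^\top=(0,-4\eta,1)^\top$. This dual certificate shows that $(0,0,2)$ is the unique $\ell_1$ minimizer. The columns are pairwise independent and $X^\top y$ has no zero entry, which gives Assumption 4.3(1) and (2).

Algorithm 1 first selects index 1, leaving $d_2=\eta$ and $d_3=1/2$. Then $k_1=1/2$, $u_2=-\eta$ and $u_3=1/4$. The two waiting times are $1$ and $2$, so index 2 is selected and $1/4$ is a margin. The output is the stated vector.

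Write $\chi=\|\theta\|^2/(1+\|\theta\|^2)$. Differentiation gives $\|\nabla^2(\chi\cdot(a_i^2-b_i^2))\|\le6$, so the coupling has size at most $18\varepsilon<1/4$. By Proposition 6.3, it remains to check regularity.

**The first exit orbit.** On this orbit $u_1=1-2k_1>0$, and $k_1$ increases from $0$ to $1/2$. For each of the three neurons, the matrix governing the angle is $u_i(H+2\varepsilon\chi\,\mathrm{diag}(1,-1))$ plus a multiple of the identity. Put $\alpha=\arctan(2\varepsilon\chi)\in[0,2\varepsilon)$. The top direction of the matrix in parentheses is $\pi/4-\alpha/2$. By (2), the variable $\psi_i=2\phi_i-\pi/2+\alpha$ satisfies
$$\dot\psi_i=-2u_i\sec\alpha\,\sin\psi_i+\dot\alpha,\qquad\psi_i(-\infty)=0.$$
As long as $u_i>0$, the angle $\phi_i$ moves toward a point of $[\pi/4-\varepsilon,\pi/4]$. It therefore stays in that interval, and $|\psi_i|\le2\varepsilon$.

- For $i=1$, this gives $\frac d{dt}\log\|\theta_1\|\ge u_1(\cos2\varepsilon-\varepsilon/2)>0$. Hence $\dot\alpha>0$ throughout.
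- For $i=3$, $u_3=(1-k_1)/2$ stays positive. So $\phi_3$ converges to the top direction.
- For $i=2$, $u_2=1-\eta-2k_1$ changes sign once, at a time $t_*$. Up to $t_*$, we have $\dot\psi_2>0$ whenever $\psi_2\le0$. Since $\psi_2(-\infty)=0$, it follows that $\psi_2(t_*)>0$. After $t_*$, we have $\dot\psi_2>0$ on $(0,\pi]$ and $\dot\psi_2\le\dot\alpha$ on $[\pi,2\pi]$. So $\psi_2$ stays in $[\psi_2(t_*),\pi+2\varepsilon]$. Its limit is a multiple of $\pi$, hence equals $\pi$. This is the top direction of $M_2$, because $u_2<0$.

**The second exit orbit.** Its endpoint has loss less than $1/4$. Critical points with supports $\emptyset$, $\{1\}$ and $\{2\}$ have losses $1/2$, $1/4$ and $(1+\eta)^2/(4+4\eta^2)>1/4$. So the endpoint has support $\{1,2\}$ and zero loss, and the orbit is regular.

**The modified data.** Now $X^\top y=(1/4,(1-7\eta)/4,1/2)$, and Assumption 4.3 holds again. Algorithm 1 selects index 3 and stops at $(0,0,2)$. The only exit orbit ends at a critical point with support $\{3\}$, which has zero loss. ∎

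### A.4 Proof of Theorem 4.6

**Part 1.** We first reduce to an algorithm with more symmetry.

**Step 1: The ordered run.** Let $\beta_p=\kappa^p$ for $p\le r$, and $\beta_p=0$ otherwise. Let $\Pi_A$ be the projection onto the orthogonal complement of the columns in $A$. If $p\le r$ is the least index outside $A$, then $\kappa^{-p}\Pi_Ay\to\Pi_Ax_p$ as $\kappa\to0$.

Define the *ordered run* to be Algorithm 1 with $u=X^\top w$, where $w=\Pi_Ax_p$ for this least index $p$. We call $p$ the *target*. The run stops when $[r]\subset A$ or $|A|=m$. At every moment,
$$d_i=1-\sum\delta\,|\langle x_i,w\rangle|\in[0,1],\tag{8}$$
where the sum is over the iterations so far.

Almost surely the ordered run has no ties. To see this, fix the sequence of earlier selections and two candidates. One candidate, say $i$, is not the target and has never been the target. Given the other columns, a tie places $x_i$ on the level set $\{f=1\}$ of a positively 1-homogeneous function $f$. Such a set is null.

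Rescaling $u$ in one iteration affects neither the selection nor the gaps. So for almost every $X$ and all sufficiently small $\kappa$, Algorithm 1 has no ties and selects the same indices as the ordered run. Fix a deterministic $\kappa$ for which this has probability at least $1-1/m$. Parts (1) and (2) of Assumption 4.3 hold almost surely, since they exclude only zeros of nonzero rational functions of $X$.

It remains to show that, with probability $1-o(1)$, the ordered run does not select index $r$.

**Step 2: Two likely events.** Let $\mathcal E$ be the event that $\|X^\top w\|_1\ge\frac n2\|w\|$ for all $w$. Symmetrization and contraction give
$$\mathbb E\sup_{\|w\|=1}\Big|\|X^\top w\|_1-n\sqrt{2/\pi}\Big|\le4\sqrt{nm}=o(n).$$
So $\mathbb P(\mathcal E)\to1$. This event is invariant under permutations of the columns.

Let $\mathcal E'$ be the event that, at every moment with $|A|<m$,
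$$\sum_id_i\ge\frac{cn}{3\sqrt m},\tag{9}$$
where $c$ is a small absolute constant. We claim that $\mathbb P(\mathcal E')\to1$.

Fix $q<m$ and $B\supset[r]$ with $|B\setminus[r]|\le m$. Perform the ordered run on the columns in $B$ alone, for $q$ iterations or until it stops. The sum in (8) defines a seminorm $\|\cdot\|_{B,q}$ that is independent of the other columns.

For a standard Gaussian $x\in\mathbb R^m$, the variable $\log\|x\|$ is independent of the direction of $x$ and has density at most $\sqrt m$. Hence, for small $c$,
$$\mathbb P\big(\|x\|_{B,q}\in[1-c/\sqrt m,\,1]\big)\le1/4.$$
For large $m$ we have $|B|\le 2m$. By Hoeffding's inequality, the probability that more than half of the columns outside $B$ fall in this interval is at most $e^{-(n-2m)/8}$. There are at most $m(en/m)^m=e^{o(n)}$ pairs $(B,q)$. So with probability $1-o(1)$, this happens for no pair.

If the full run has selected $A$ after $q$ iterations, it agrees so far with the run on $B=A\cup[r]$. By (8), at least half of the indices outside $B$ then have $d_i>c/\sqrt m$. This gives (9).

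**Step 3: The total gap decays.** For $p\le r$, let $\mathcal A_p$ be the event that the run reaches a moment with $[p-1]\subset A$ and $|A|<m$. Let $d_i^{(p)}$ be the gaps at the first such moment, and set them to zero outside $\mathcal A_p$. Put
$$D_p=\frac1n\sum_id_i^{(p)},\qquad e_p=\mathbb E[D_p\mathbf 1_{\mathcal E}],\qquad\gamma=\frac1{4\sqrt m}.$$

Before that moment, only indices below $p$ have been targets. So the run treats columns $p,\dots,n$ symmetrically. Also $d_i^{(p)}=0$ for $i<p$. Therefore
$$\mathbb E[d_p^{(p)}\mathbf 1_{\mathcal E}]=\frac n{n-p+1}\,e_p\ge e_p.\tag{10}$$

On $\mathcal A_{p+1}$, consider the iterations with target $p$. They reduce the gap of $p$ to zero, and in each of them $\langle x_p,w\rangle=\|w\|^2\le\|x_p\|\|w\|$. Hence $d_p^{(p)}\le\|x_p\|\sum\delta\|w\|$. On $\mathcal E$, the same iterations reduce the average gap by
$$\frac1n\sum\delta\|X^\top w\|_1\ge\frac12\sum\delta\|w\|.$$
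So on $\mathcal E$,
$$D_{p+1}\le D_p-\gamma d_p^{(p)}+\gamma\big(\mathbf 1_{\mathcal A_p\setminus\mathcal A_{p+1}}+\mathbf 1_{\{\|x_p\|>2\sqrt m\}}\big).$$
In the two exceptional cases, this uses only $D_{p+1}\le D_p$ and $d_p^{(p)}\le1$.

Take expectations, using (10) and $\mathbb P(\|x_p\|>2\sqrt m)\le e^{-m/2}$. For large $m$ we obtain
$$e_{p+1}\le(1-\gamma)e_p+\gamma b_p,\qquad b_p\ge0,\qquad\sum_{p<r}b_p\le1+re^{-m/2}\le2.$$

Let $p_0=1+\lceil\gamma^{-1}\log\gamma^{-1}\rceil=(2+o(1))\sqrt m\log m$. Iterating from $e_1\le1$ gives $e_{p_0}\le3\gamma$. Summing the recursion from $p_0$ to $r-1$ then gives $\sum_{p_0\le p<r}e_p\le5$. Since $e_p$ is nonincreasing,
$$e_r\le\frac5{r-p_0}=O\Big(\frac1{\sqrt m\log m}\Big).$$
Comparing with (9) yields $\mathbb P(\mathcal A_r\cap\mathcal E\cap\mathcal E')=O(1/\log m)$. Hence $\mathbb P(\mathcal A_r)\to0$.

**Step 4: Conclusion.** Outside $\mathcal A_r$, the run stops with $m$ selected indices, and only indices below $r$ have been targets. By symmetry among columns $r,\dots,n$, the probability that $\mathcal A_r$ fails and $r$ is selected is at most $m/(n-r+1)\to0$. This proves Part 1.

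**Part 2.** For $j\notin S$, let $c_j=(X_S^\top X_S)^{-1}X_S^\top x_j$. Standard Gaussian concentration gives the following two bounds with probability at least $1-2/n$:

- the least singular value of $X_S$ is at least $\sqrt m-\sqrt r-\sqrt{2\log n}\ge\sqrt m/2$;
- for every $j\notin S$, the projection of $x_j$ onto the span of $X_S$ has norm at most $\sqrt r+2\sqrt{\log n}$.

On this event,
$$\|c_j\|_1\le\sqrt r\,\|c_j\|\le\frac{2(r+2\sqrt{r\log n})}{\sqrt m}<1.$$

While $A\subset S$, the residual lies in the span of $X_S$, so $u_j=\langle c_j,u_S\rangle$. After the next update of the gaps,
$$1-d_j\le\sum_{i\in S}|c_{j,i}|(1-d_i)\le\|c_j\|_1<1.$$
A selected index has gap zero, so no $j\notin S$ is ever selected. The output is an interpolator supported in $S$, and therefore equals $\beta$. ∎
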